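# On decomposing a matrix into few matrices with orthogonal columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vervier et al. [15] introduced the atomic norm generated by the real $d\times T$ matrices with orthogonal columns, and showed that for $T=2$ it is always attained by a decomposition into two atoms. We ask how many atoms are needed to attain it, in the worst case, for $T\ge2$ columns. The answer is two if $d>T$, three if $d=T\ge5$, and between $T$ and $3T$ if $d=T-1$. If $d\le T-2$, it lies between $N/7$ and $N=dT-d(d-1)/2$, and its ratio to $N$ tends to $1$ as $T-d\to\infty$, uniformly in $d$. We also find all sizes for which every matrix is a sum of two matrices with orthogonal columns.

## 1 Introduction

When $T$ linear models in $\mathbb R^d$ are expected to rely on unrelated directions, one can learn them jointly with a penalty that favors orthogonality. Zhou, Xiao and Wu [16] did so for hierarchical classification, and Jalali, Fazel and Xiao [11] placed their penalty in a general theory. Vervier et al. [15] considered the atomic norm [6] whose atoms are the matrices with orthogonal columns and unit Frobenius norm. They computed it for two columns by showing that every point of its unit sphere lies on a segment between two atoms. For more columns, they remarked that the penalty may select a sparse combination of atoms instead of a single one.

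This raises a question: how sparse are these combinations? In geometric terms, we want the Carathéodory number of the unit sphere of the norm. For the $\ell_1$ and nuclear norms, this number is the length of the vector and the maximal rank. For the norm of [15] with $T>2$, we know of no earlier estimate beyond Carathéodory's bound $dT$.

Several neighboring questions have been studied. Casabella and Sammartano [5] investigate the variety of matrices with orthogonal columns. Sanyal, Sottile and Sturmfels [13] ask for the Carathéodory numbers of convex hulls of single group orbits, whereas our atoms form a continuum of orbits. Li and Poon [12] write every real square matrix as a linear combination of four orthogonal matrices. Blekherman et al. [1] and Hanselka and Sinn [8] factor positive semidefinite univariate matrix polynomials using one extra row, which is closely related to our case $d>T$.

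We show that the answer changes abruptly as the number of features drops below the number of tasks. Write $N=dT-d(d-1)/2$.

| Size ($T\ge2$) | Atoms needed to attain the norm, in the worst case |
|---|---|
| $d>T$, or $d=T\le3$ | $2$ |
| $d=T=4$ | $2$ or $3$ (left open) |
| $d=T\ge5$ | $3$ |
| $d=T-1$ | between $T$ and $3T$ |
| $d\le T-2$ | between $\max\{1/7,\ 1-6(T-d)^{-1/3}\}\,N$ and $N$ |

Thus removing two features from a square problem takes the count from three to order $T^2$. The last row is our main result. Its lower bound comes from large polyhedral faces of the unit ball, which we obtain by weakly coupling regular simplices. The jump is specific to optimal decompositions: for $T\ge6$, every $(T-2)\times T$ matrix is a sum of four matrices with orthogonal columns.

## 2 Decompositions with two or three atoms

All matrices are real. We write $w_i$ for the columns of $W$, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. As in [15], $\mathcal O$ is the set of $d\times T$ matrices $Y$ with $Y^\top Y$ diagonal, and the atoms are its elements of unit Frobenius norm. Their convex hull $B$ is the unit ball of

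$$\Omega_{\mathcal O}(W)=\min\Big\{\sum_k\|Y_k\|_F:\ W=\sum_kY_k,\ Y_k\in\mathcal O\Big\}.\tag{1}$$

Let $\kappa(W)$ be the least number of terms in a decomposition that attains (1), and let $\rho(W)\le\kappa(W)$ be the least number of terms in any decomposition. Their maxima over $\mathbb R^{d\times T}$ are denoted by $\kappa(d,T)$ and $\rho(d,T)$.

**Theorem 1.** *Let $d\ge T\ge2$.*

*(a) If $d>T$, or if $d=T\le3$, then $\rho(d,T)=\kappa(d,T)=2$.*

*(b) If $T\ge5$, then $\rho(T,T)=\kappa(T,T)=3$.*

*(c) Every invertible square matrix satisfies $\rho(W)\le2$. Moreover, $\rho(4,4)=2$ and $\kappa(4,4)\le3$.*

We need two lemmas. The first is only a tool, and we claim no novelty for it. Its case $d>T$ also follows by applying [1, 8] to $C^\top C+t^2(I-C^\top C)$.

**Lemma 1.** *Let $C\in\mathbb R^{d\times T}$ have operator norm at most $1$. If $d>T$, then $C$ is the midpoint of two matrices with orthonormal columns. If $d=T$, it is a convex combination of three.*

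*Proof.* Call a symmetric matrix *paired* if its spectrum lies in $[-1,1]$ and each eigenvalue other than $1$ has even multiplicity. A paired matrix equals $(O+O^\top)/2$ for an orthogonal matrix $O$ built from plane rotations.

Let $H$ be symmetric with eigenvalues $1\ge h_1\ge\dots\ge h_d\ge0$. Put $\mu=(h_1,h_1,h_3,h_3,\dots)$ if $d$ is even, and $\mu=(1,h_2,h_2,h_4,h_4,\dots)$ if $d$ is odd. Then $\mu_1\ge h_1\ge\mu_2\ge\dots\ge\mu_d\ge h_d$. Every such interlacing sequence is the spectrum of $H+zz^\top$ for some real vector $z$ [9, §4.3]. Hence $H+zz^\top$ is paired, and $\|z\|^2=\sum_i(\mu_i-h_i)\le1$.

If $d>T$, take $H=CC^\top$. The square matrix $(C,z,0)$ equals $(H+zz^\top)^{1/2}Q$ with $Q$ orthogonal, so it is the midpoint of two orthogonal matrices. We keep their first $T$ columns.

If $d=T$, polar decomposition reduces the claim to $C=H$. We may assume $z\neq0$. With $t=\|z\|^2/2\le1/2$,

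$$H=t\Big(I-\frac{2zz^\top}{\|z\|^2}\Big)+(1-t)\,\frac{H+zz^\top-tI}{1-t}.$$

The first matrix is orthogonal and the second is paired. ∎

**Lemma 2.** *Suppose that $W$ has rank $r\ge1$, that any $r$ of its columns are independent, and that $T\ge2r+1$. If $W=Y+Y'$ with $Y,Y'\in\mathcal O$, then $\|y_i\|=\|y_i'\|>0$ for all $i$.*

*Proof.* We have $Y=-Y'$ on $\ker W$, so $\sum_j(\|y_j\|^2-\|y_j'\|^2)x_jx_j'=0$ for all $x,x'\in\ker W$. Every set of $r+1$ indices is the support of a vector in $\ker W$. Two such sets that meet exactly in $i$ give $\|y_i\|=\|y_i'\|$. This value is positive because $w_i\ne0$. ∎

*Proof of Theorem 1.* Clearly $\rho(d,T)\ge2$.

*General upper bounds.* Let $\Omega_{\mathcal O}(W)=1$, and write $W=\sum\lambda_kY_k$ as a convex combination of atoms. The diagonal matrix $D=(\sum\lambda_kY_k^\top Y_k)^{1/2}$ satisfies

$$\|D\|_F=1,\qquad R:=D^2-W^\top W\succeq0,\tag{2}$$

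by convexity of the squared Euclidean norm. Hence $W=CD$ for a contraction $C$. If $U$ has orthonormal columns, then $UD$ is an atom. Lemma 1 therefore gives $\kappa(W)\le2$ for $d>T$, and $\kappa(W)\le3$ for $d=T$. It also shows that $R$ is singular, since otherwise $\Omega_{\mathcal O}(W)\le\|C\|_{\rm op}<1$.

*The lower bound for $d=T\ge5$.* Take $w_i=(1,i,0,\dots,0)^\top$ and suppose that $\rho(W)\le2$. By Lemma 2, $W\Lambda=U+V$, where $\Lambda$ is positive diagonal and $U,V$ are orthogonal. Then $I+U^\top V$ has rank two. On the plane orthogonal to its kernel, $U^\top V$ has no eigenvalue $-1$, so it is a rotation. The two nonzero singular values of $W\Lambda$ are therefore equal, and its two nonzero rows are orthogonal. This is impossible, as their entries are positive.

*Invertible matrices.* We seek an orthogonal $U$ and $\varepsilon>0$ with $W-U\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-T})\in\mathcal O$. This condition reads

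$$u_j^\top w_i+\varepsilon^{j-i}u_i^\top w_j-\varepsilon^jw_i^\top w_j=0\qquad(i<j).$$

At $\varepsilon=0$ it says that $U^\top W$ is upper triangular, which the QR decomposition achieves. The derivative in $U$ is invertible there: if $K$ is skew and $KU^\top W$ is upper triangular, then $K$ is upper triangular, hence zero. The implicit function theorem gives a solution for small $\varepsilon>0$.

*Small square matrices.* Keep the notation of (2), assume $W\notin\mathcal O$, and let $\operatorname{off}$ denote the off-diagonal part. Suppose that $Z$ and $c\in\mathbb R$ satisfy

$$Z^\top Z=R,\qquad\operatorname{off}(W^\top Z+Z^\top W)=c\,\operatorname{off}(W^\top W).\tag{3}$$

Then $W+tZ\in\mathcal O$ at both roots $t_-<0<t_+$ of $1+ct-t^2$. Choose convex weights with $\sum\lambda_\pm t_\pm=0$. Then $\sum\lambda_\pm t_\pm^2=1$, so $\sum\lambda_\pm\|W+t_\pm Z\|_F^2=1$. By Cauchy–Schwarz, $W=\sum\lambda_\pm(W+t_\pm Z)$ is an optimal decomposition.

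For $T\le3$, set $Z=QR^{1/2}$ with $Q$ orthogonal. If $T=2$, any $Q$ solves (3). If $T=3$, then (3) amounts to two homogeneous linear equations in $Q$. When rotations are parametrized by unit quaternions, the two linear forms become quadratic forms on $S^3$. Their joint range is convex by Brickman's theorem [4]. It contains $0$ because the four diagonal rotations sum to zero. This completes (a).

It remains to treat singular $4\times4$ matrices. We may assume that the last row of $W$ is zero. Write $R=L^\top L$ with $L\in\mathbb R^{3\times4}$, and seek $Z=\binom{A}{z^\top}L$ with $A\in\mathbb R^{3\times3}$. The second condition in (3) imposes five homogeneous linear equations on $A$ and none on $z$. Take a four-dimensional space of solutions.

We claim that some nonzero $A$ in this space has a multiple largest singular value, a statement in the spirit of [7]. Otherwise the leading singular vectors $(u,v)$ could be chosen continuously on the unit sphere $S^3$ of the space, because it is simply connected. Then $(u,v)(-A)=\pm(-u(A),v(A))$ with a constant sign. One of $u,v$ would be an odd map $S^3\to S^2$, contrary to the Borsuk–Ulam theorem.

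Scale such an $A$ to have operator norm $1$. Then $I-A^\top A=zz^\top$ for some $z$, and (3) holds. ∎

**Corollary 1.** *Every real $d\times T$ matrix is a sum of two matrices with orthogonal columns if and only if $d>T$, or $d=T\le4$, or $T\le2$. For $2\le d<T$,*

$$\frac{2T}{d+1}\le\rho(d,T)\le2\Big\lceil\frac T{d-1}\Big\rceil.$$

*Proof.* The cases $T=1$ and $(d,T)=(1,2)$ are trivial, and Theorem 1 covers $d\ge T\ge2$. For $d<T$ and $T\ge3$, let all columns of $W$ equal the same nonzero vector. By Lemma 2, a decomposition into two terms would give $T$ nonzero orthogonal vectors in $\mathbb R^d$, which is impossible.

Now decompose this $W$ into $k$ terms. Each term has at most $d$ nonzero columns, and it is the only contributor to at most one column of $W$. Thus $kd\ge2T-k$. For the upper bound, apply Theorem 1(a) to groups of at most $d-1$ columns. ∎

## 3 An upper bound for matrices with more columns than rows

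From now on $d<T$. The number

$$N(d,T)=dT-\frac{d(d-1)}2$$

is the dimension of the set of Gram matrices $W^\top W$. Carathéodory numbers can be bounded by the lengths of chains of faces, as in Ito and Lourenço [10]. We measure these chains through Gram matrices.

**Theorem 2.** *For $1\le d<T$, we have $\kappa(d,T)\le\min\{N(d,T),\,3\binom Td\}$.*

*Proof.* Let $G(W)=W^\top W$. The ball $B$ and its faces are semialgebraic, so we may define $\delta(F)=\dim G(F)$ for each nonempty face $F$. We claim that $\delta(F')<\delta(F)$ for faces $F'\subsetneq F$.

Matrices with equal Gram matrices differ by an orthogonal left factor, and such factors preserve $B$. Hence $G(W)$ determines the dimension of the smallest face containing $W$. It follows that $G(F')$ is disjoint from $\Gamma=G(\operatorname{relint}F)$, although it lies in $\overline\Gamma$. Every nonempty semialgebraic set satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ [2, Prop. 2.8.13], which proves the claim.

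By induction on $\dim F$, each $W\in F$ is a convex combination of at most $\delta(F)+1$ atoms. Indeed, choose an extreme point $Y$ of $F$, which is an atom. If $W\ne Y$, the ray from $Y$ through $W$ leaves $F$ at a point of a proper face, and that point needs at most $\delta(F)$ atoms. A matrix of norm one lies in a proper face of $B$, where $\delta\le N(d,T)-1$. This gives the first bound.

For the second, note that an element of $\mathcal O$ has at most $d$ nonzero columns. Group the terms of an optimal decomposition by a set of $d$ columns that supports them. By Theorem 1, or trivially if $d=1$, each group can be replaced by three terms at no greater cost. ∎

## 4 The dual norm and polyhedral faces

The squared dual norm is

$$f(X)=\Omega_{\mathcal O}^*(X)^2=\max_{Y\in\mathcal O}\ 2\langle X,Y\rangle-\|Y\|_F^2.\tag{4}$$

Let $\mathcal Y(X)$ be the set of maximizers. Optimality under column scalings and under left rotations shows that each $Y\in\mathcal Y(X)$ satisfies

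$$x_i^\top y_i=\|y_i\|^2,\qquad\langle X,Y\rangle=\|Y\|_F^2=f(X),\qquad XY^\top=YX^\top.\tag{5}$$

We have $f(X)=\max_{|S|=d}f(X_S)$, where $X_S$ is the square submatrix with columns in $S$. The set $\mathcal Y(X)$ consists of the maximizers for the best sets $S$, padded with zero columns.

For square $X$, write $Y=U\Theta^{1/2}$ with $U$ orthogonal and $\Theta=\operatorname{diag}(\theta)$. Maximizing over $U$ gives

$$f(X)=\max_{\theta\ge0}\ 2\operatorname{Tr}(X\Theta X^\top)^{1/2}-\operatorname{Tr}\Theta,\tag{6}$$

which is a concave problem. For invertible $X$ it is equivalent to minimum-error discrimination of linearly independent pure states. The next lemma is essentially known in that setting (see [14]).

**Lemma 3.** *If $X$ is invertible, then (6) has a unique maximizer $\theta$, whose entries are all positive. The only element of $\mathcal Y(X)$ is $Y=(X\Theta X^\top)^{-1/2}X\Theta$. Both $\theta$ and $f$ are analytic near $X$, and $\nabla f(X)=2Y$.*

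*Proof.* Let $J$ index the nonzero columns of a maximizer $Y$. By (5), $X_J$ and $Y_J$ have the same range. If $i\notin J$, then $x_i$ has a nonzero component orthogonal to this range, and using it as $y_i$ increases (4). So every maximizing $\theta$ is positive.

The function $M\mapsto\operatorname{Tr}M^{1/2}$ has a negative definite Hessian at each $M\succ0$, and $\theta\mapsto X\Theta X^\top$ is injective. Hence $\theta$ is unique, and it is analytic by the implicit function theorem. The optimal $U$ is the polar factor of $X\Theta^{1/2}$, which gives the formula for $Y$. The gradient follows from (4). ∎

Call $X$ *regular* if it has rank $d$, the set $\mathcal Y(X)$ is finite, and each element of $\mathcal Y(X)$ has exactly $d$ nonzero columns. A regular matrix exposes a polyhedral face of $B$. Put

$$n(X)=\dim\operatorname{span}\mathcal Y(X),\qquad r_i(X)=\dim\operatorname{span}\{y_i:Y\in\mathcal Y(X)\}.$$

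**Lemma 4.** *Let $X\in\mathbb R^{d\times T_0}$ be regular, and let $T\ge T_0$. Then, for every $i$,*

$$\kappa(d,T)\ge n(X)+(T-T_0)\,r_i(X).\tag{7}$$

*If $n(X)\ge N(d,T_0)-L$ with $L\ge0$, then $\kappa(d,T)\ge(1-2L/d^2)\,N(d,T)$.*

*Proof.* Form $X'$ by appending $T-T_0$ copies of $x_i$. Adding together the columns of $Y$ that correspond to $x_i$ and its copies preserves both orthogonality and the objective (4). So this operation maps $\mathcal Y(X')$ onto $\mathcal Y(X)$. At most one of the added columns is nonzero, since otherwise there would be $d+1$ nonzero orthogonal columns. Thus $\mathcal Y(X')$ is obtained from $\mathcal Y(X)$ by placing $y_i$ in any one of these positions. It is finite, and the dimension of its span is the right side of (7).

Choose $W$ in the convex cone generated by $\mathcal Y(X')$, outside the finitely many subspaces of smaller dimension spanned by subsets of $\mathcal Y(X')$. By (5), $\langle X',W\rangle=\Omega_{\mathcal O}^*(X')\,\Omega_{\mathcal O}(W)$. Every nonzero term of an optimal decomposition of $W$ is therefore a positive multiple of an element of $\mathcal Y(X')$. This proves (7).

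For the second assertion, assume that the first $d$ columns of $X$ form an invertible matrix $X_1$. The matrices of the form $(Y_1,0)$ in $\operatorname{span}\mathcal Y(X)$ make up a space of dimension

$$m\ge n(X)-d(T_0-d)\ge\frac{d(d+1)}2-L.$$

By (5), each $M=X_1^{-1}Y_1$ is symmetric. Its $i$th column ranges in a space of dimension at most $r_i(X)$.

Order the pairs $(j,i)$ with $j\ge i$ lexicographically. The *leading pair* of $M\neq0$ is the largest pair with $M_{ji}\ne0$. By Gaussian elimination, exactly $m$ leading pairs occur. If $(j,i)$ is the leading pair of $M$, then the last nonzero entry of column $i$ is in position $j$, and that of column $j$ is in position $i$. In a space of dimension $r$, the last nonzero entry takes only $r$ positions. Consequently $\sum_{i\le d}r_i(X)\ge2m-d\ge d^2-2L$.

Some $i$ therefore has $r_i(X)\ge d-2L/d$, and (7) gives

$$\kappa(d,T)\ge N(d,T)-\frac{2L}{d^2}\Big(\frac{d^2}2+d(T-T_0)\Big)\ge\Big(1-\frac{2L}{d^2}\Big)N(d,T).\qquad∎$$

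## 5 Matrices that need many atoms

We now construct regular matrices with large $n(X)$. An orthogonal sum of regular simplices has many maximizers in (4), but they span a small space. A suitable small coupling between the simplices keeps many of them optimal and makes them linearly independent.

**Theorem 3.** *For $1\le d<T$, we have $\kappa(d,T)\ge d(T-d)+1$. Moreover, for every integer $k$ with $1\le k\le\min\{d,T-d\}$,*

$$\kappa(d,T)\ge\Big(1-\frac1k-\frac{4k}d\Big)N(d,T).\tag{8}$$

*Proof.* **Step 1: a sum of simplices.** Split $\mathbb R^d$ into orthogonal subspaces $V_1,\dots,V_k$, with dimensions $d_b\ge1$ and orthogonal projections $P_b$. Put $n_b=d_b+1$, and partition $\{1,\dots,d+k\}$ into sets $I_b$ of size $n_b$. Let $(v_i)_{i\in I_b}$ be the unit vertices of a centered regular simplex in $V_b$. Define $X^0$ by

$$x_i^0=\gamma_b\sqrt{d_b/n_b}\;v_i\qquad(i\in I_b),$$

where $\gamma_b>0$ will be chosen below. Block $b$ has Gram matrix $\gamma_b^2(I-\mathbf 1\mathbf 1^\top/n_b)$.

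Let $|S|=d$ and $s_b=|S\cap I_b|$. Problem (6) for $X^0_S$ separates over the blocks. By concavity and symmetry, $\theta$ can be taken constant on each block. Hence

$$f(X^0_S)=\sum_b\gamma_b^2h_{n_b}(s_b),\qquad h_n(s)=\frac{\big(s-1+\sqrt{1-s/n}\big)^2}s,\qquad h_n(0)=0.$$

With $u=\sqrt{1-s/n}$, we have for $n\ge2$ and $0<s<n$

$$h_n(s)=s-2(1-u)+\frac{1-u}{n(1+u)},\qquad h_n''(s)=-\frac1{2n^2u^3}\Big(1-\frac{1+3u}{n(1+u)^3}\Big)<0.$$

Also $h_n(n-1)>h_n(n-2)$, by the positivity of $\theta$ in Lemma 3. We can therefore choose $\gamma_b$ so that

$$\gamma_b^2\big(h_{n_b}(d_b+1)-h_{n_b}(d_b)\big)<1<\gamma_b^2\big(h_{n_b}(d_b)-h_{n_b}(d_b-1)\big).$$

Then $s=d_b$ is the unique integer maximizer of $\gamma_b^2h_{n_b}(s)-s$. Since $\sum s_b=d$, the best sets $S$ are exactly those that omit one index $i_b$ from each block. Call these sets *admissible*, and identify them with the tuples $(i_1,\dots,i_k)$.

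For admissible $S$, the matrix $X_S^0$ is invertible, so $X^0$ is regular. The optimal $\theta$ takes a value $\theta_b>0$ on block $b$ that does not depend on $S$. Moreover,

$$A_S:=(X_S^0\Theta X_S^{0\top})^{1/2}=\sum_b\Big[\alpha_b(P_b-v_{i_b}v_{i_b}^\top)+\beta_bv_{i_b}v_{i_b}^\top\Big],\tag{9}$$

where $\alpha_b=\gamma_b\sqrt{\theta_b}$ and $\beta_b=\alpha_b/\sqrt{n_b}<\alpha_b$.

**Step 2: one simplex.** Take $k=1$, and let $Y^{(j)}$ be the maximizer that omits $j$. The numbers $x_i^{0\top}y_i^{(j)}$ form the invertible matrix $\theta_1(\mathbf 1\mathbf 1^\top-I)$, so $n(X^0)=d+1$. For $j\neq i$, Lemma 3 and (9) show that $y_i^{(j)}$ is a positive multiple of

$$v_i-\frac{v_j}{1+\sqrt{d+1}}.$$

The sum of these vectors over $j\ne i$ is a positive multiple of $v_i$, so they span $\mathbb R^d$. Thus $r_i(X^0)=d$, and (7) gives $\kappa(d,T)\ge d(T-d)+1$.

**Step 3: coupling the simplices.** Return to general $k$. Consider parameters $p=(E,\eta)$, where $E$ is symmetric with $P_bEP_b=0$ for all $b$, and $\eta\in\mathbb R^{d+k}$. Set

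$$X(\varepsilon,p)=(I+\varepsilon E)\,X^0\,\big(I+\varepsilon^2\operatorname{diag}(\eta)\big).$$

We expand $f(X(\varepsilon,p)_S)$ for admissible $S$. Let $A\succ0$ have eigenvalues $a_l$, and write $E$ in an eigenbasis of $A$. The nuclear norm satisfies

$$2\|(I+\varepsilon E)A\|_*=2\operatorname{Tr}A+2\varepsilon\operatorname{Tr}(EA)+\varepsilon^2\sum_{l<l'}\psi(a_l,a_{l'})E_{ll'}^2+O(\varepsilon^3),\tag{10}$$

where $\psi(a,a')=(a-a')^2/(a+a')$. To see this, write the orthogonal maximizer of $2\operatorname{Tr}(Q(I+\varepsilon E)A)$ as $Q=\exp(\varepsilon K+O(\varepsilon^2))$ with a skew exponent. The coefficient of $\varepsilon^2$ is then

$$\sum_{l<l'}\big[2(a_l-a_{l'})E_{ll'}K_{ll'}-(a_l+a_{l'})K_{ll'}^2\big],$$

and maximizing over $K$ gives (10).

For every positive $\theta$, the matrix $A=(X_S^0\Theta X_S^{0\top})^{1/2}$ is block diagonal, so $\operatorname{Tr}(EA)=0$. The objective in (6) thus has no term of order $\varepsilon$. Its maximizer moves by $O(\varepsilon^2)$, and it can be held fixed when computing the value to second order. By Lemma 3, the function

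$$g_S^\varepsilon(p)=\varepsilon^{-2}\big(f(X(\varepsilon,p)_S)-f(X^0)\big)$$

extends analytically to $\varepsilon=0$. Its value $g_S(p)$ there is the quadratic term of (10) for $A=A_S$, plus $2\sum_b\theta_b\sum_{i\in S\cap I_b}\eta_i$. The latter term comes from $\nabla f=2Y$ and (5).

Fix $b<c$, and put $i=i_b$, $j=i_c$, $F=P_bEP_c$ and $z=(v_i^\top Ev_j)^2$. By (9), this pair of blocks contributes

$$\begin{aligned}&\psi(\beta_b,\beta_c)\,z+\psi(\beta_b,\alpha_c)\big(\|F^\top v_i\|^2-z\big)+\psi(\alpha_b,\beta_c)\big(\|Fv_j\|^2-z\big)\\&\qquad+\psi(\alpha_b,\alpha_c)\big(\|F\|_F^2-\|F^\top v_i\|^2-\|Fv_j\|^2+z\big).\end{aligned}$$

The coefficient of $z$ is a mixed difference of $\psi$, namely

$$\tau_{bc}=-\int_{\beta_b}^{\alpha_b}\!\!\int_{\beta_c}^{\alpha_c}\frac{8aa'}{(a+a')^3}\,da'\,da\ne0.$$

Call a function of $(i_1,\dots,i_k)$ *additive* if it is a sum of functions of one index each. We have shown that

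$$g_S(E,\eta)=\sum_{b<c}\tau_{bc}\,(v_{i_b}^\top Ev_{i_c})^2+a_S(E)-2\sum_b\theta_b\eta_{i_b}+\ell(\eta),\tag{11}$$

where $S\mapsto a_S(E)$ is additive and $\ell$ does not depend on $S$.

**Step 4: a tie with many independent gradients.** Assume that at most one $n_b$ is odd. Choose $\sigma_b\in V_b$ so that the numbers $v_i^\top\sigma_b$, $i\in I_b$, are all nonzero, and equal to $\pm1$ when $n_b$ is even. This is possible because the only constraint on these numbers is that they sum to zero.

Put $E^0=\sum_{b\ne c}\sigma_b\sigma_c^\top$. At $E^0$, each square in (11) depends on at most one index. So there is an $\eta^0$ such that all the $g_S$ are equal at $p^0=(E^0,\eta^0)$.

Let $m$ be the affine dimension of the gradients $\nabla g_S(p^0)$. Equivalently, $m$ is the rank of the derivative of $p\mapsto(g_S(p))_S$ at $p^0$, taken modulo constant functions of $S$. Varying $\eta$ produces all additive functions modulo constants, which accounts for $\sum_bd_b=d$ dimensions.

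Modulo additive functions, the functions of $(i_b,i_c)$ form the space $(\mathbb R^{I_b}/\mathbb R\mathbf 1)\otimes(\mathbb R^{I_c}/\mathbb R\mathbf 1)$, and these spaces are independent for distinct pairs $b<c$. By (11), the derivative with respect to $P_bEP_c$ acts as $2\tau_{bc}\,J_b\otimes J_c$, where

$$J_b:V_b\to\mathbb R^{I_b}/\mathbb R\mathbf 1,\qquad x\mapsto\big((v_i^\top\sigma_b)(v_i^\top x)\big)_{i\in I_b}.$$

This map is injective before taking the quotient, so its rank is at least $d_b-1$. Therefore

$$m\ge d+\sum_{b<c}(d_b-1)(d_c-1).\tag{12}$$

**Step 5: enough ties survive for $\varepsilon>0$.** Restrict $p$ to $p^0+\mathcal L$, where $\mathcal L$ is the $m$-dimensional span of the differences of the gradients. From now on, gradients are taken in $\mathcal L$. The vectors $\nabla g_S(p^0)$ then affinely span $\mathcal L$. Choose $\pi$ in the interior of their convex hull, and outside every proper affine subspace spanned by some of them.

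The function $\max_Sg_S(p)-\langle\pi,p\rangle$ has a strict local minimum at $p^0$. Since $g_S^\varepsilon\to g_S$ in $C^1$ near $p^0$, the functions $\max_Sg_S^\varepsilon(p)-\langle\pi,p\rangle$ have local minimizers $p^\varepsilon\to p^0$. By first-order optimality,

$$\pi\in\operatorname{conv}\{\nabla g_S^\varepsilon(p^\varepsilon):S\in\mathcal S\},$$

where $\mathcal S$ is the family of admissible sets attaining the maximum at $p^\varepsilon$. Pass to a sequence $\varepsilon\to0$ along which $\mathcal S$ is constant. In the limit, $\pi$ lies in the convex hull of the vectors $\nabla g_S(p^0)$, $S\in\mathcal S$. By the choice of $\pi$, these vectors affinely span $\mathcal L$. So do the vectors $\nabla g_S^\varepsilon(p^\varepsilon)$, $S\in\mathcal S$, for small $\varepsilon$ in the sequence.

Put $X=X(\varepsilon,p^\varepsilon)$ for such an $\varepsilon$, small enough that inadmissible sets remain suboptimal and admissible submatrices remain invertible. Then $X$ is regular, with one maximizer $Y_S$ for each $S\in\mathcal S$. By Lemma 3 and the chain rule, $\nabla g_S^\varepsilon(p^\varepsilon)$ is the image of $Y_S$ under a linear map that does not depend on $S$. Hence $\mathcal Y(X)$ has affine dimension at least $m$. It lies in the hyperplane $\langle X,Y\rangle=f(X)>0$, so $n(X)\ge m+1$.

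**Step 6: choice of dimensions.** Write $d-k=2qk+r$ with $0\le r<2k$. Choose the numbers $d_b-1$ in $\{2q,2q+1,2q+2\}$, with sum $d-k$ and with at most one of them odd. The parity assumption of Step 4 then holds, and $\sum_b(d_b-1)^2\le(d-k)^2/k+k$. By (12),

$$n(X)\ge d+1+\frac12\Big[\Big(1-\frac1k\Big)(d-k)^2-k\Big]\ge N(d,d+k)-2kd-\frac{d^2}{2k}.$$

Lemma 4 with $L=2kd+d^2/(2k)$ gives (8). ∎

**Corollary 2.** *For $T\ge2$, we have $T\le\kappa(T-1,T)\le3T$. For $1\le d\le T-2$,*

$$\max\Big\{\frac17,\ 1-\frac6{(T-d)^{1/3}}\Big\}\le\frac{\kappa(d,T)}{N(d,T)}\le1.$$

*Proof.* The first assertion and the upper bound follow directly from Theorems 2 and 3. Put $e=T-d\ge2$. The first bound of Theorem 3 gives $\kappa/N\ge2e/(2e+d+1)$. This is at least $1/7$ if $d\le23$, while for $d\ge24$, (8) with $k=2$ gives $\kappa/N\ge1/6$.

If $d\le e^{2/3}$, the first bound also gives $\kappa/N\ge1-e^{-1/3}$. Otherwise, (8) with $k=\lfloor e^{1/3}\rfloor$ gives $\kappa/N\ge1-6e^{-1/3}$. ∎

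These lower bounds are not confined to a set of measure zero. The terms of an optimal decomposition of $W$ have Frobenius norm at most $\Omega_{\mathcal O}(W)$, so each set $\{W:\kappa(W)\le j\}$ is closed. The worst case $\kappa(d,T)$ is therefore attained on a nonempty open set of matrices.

## 6 Conclusion

The two-atom decomposition of [15] extends to any number of columns as long as $d>T$, and three atoms suffice when $d=T$. In these regimes, being a sparse combination of atoms places no restriction on a matrix. With two or more features missing, attaining the norm can take order $dT$ atoms, and the bound $dT-d(d-1)/2$ is asymptotically exact as $T-d$ grows.

We have not decided whether $\kappa(4,4)$ equals $2$ or $3$, nor found the exact value of $\kappa(d,T)$ for $2\le d<T$. It would also be useful to know how many atoms a Gaussian random matrix needs when $d<T$.
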